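\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sS}{\bm{\sigma}_S}
\newcommand{\sP}{\bm{\sigma}_P}

\begin{document}

\begin{frontmatter}

\title{A Short Verification Proof for Optimal Investment, Consumption, \\ and Insurance with Durable Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the optimality theorem of Arandjelovi\'c, Perera, Shevchenko, Siu and Sun for an agent who consumes a perishable good, holds and insures a durable good, and invests in a jump-diffusion market without transaction costs.
The theorem states that, for CRRA utility with risk aversion $\gamma\neq1$, a constant-fraction strategy is optimal over an infinite horizon whenever its fractions are feasible and solve the algebraic system obtained from the Hamilton--Jacobi--Bellman equation.
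Following the martingale method, we use the marginal utility of this strategy as a state-price density.
One application of the product rule gives a budget inequality for all admissible strategies, and one tangent-plane inequality completes the proof.
The argument is the same for $0<\gamma<1$ and for $\gamma>1$, and it needs neither of the two transversality conditions in the original statement.
The first follows from the algebraic system, and an exact example shows that the second excludes cases in which the conclusion holds.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A house or a car provides services to its owner, fluctuates in price and may be damaged.
How much of it to hold and to insure is therefore part of the same decision as how to invest and consume.
\citet{damgaard} studied a perishable and a durable good in a diffusion market, and \citet{matos} added stock market crashes.
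\citet{source}, referred to below as APSSS, added insurable damage to the durable good.
Their main result (Theorems 3.2 and 3.3) is that consumption, the risky investment, the durable holding and the insurance coverage should be kept at constant fractions of wealth, which are given by an algebraic system.
They assume a transversality condition $\rho>T_1$ on the discount rate.
When the risk aversion $\gamma$ exceeds one, they also assume a second-moment condition $\rho>T_1^\dagger/2$.

Their proof, the only one we know for this model, is based on the Hamilton--Jacobi--Bellman (HJB) equation.
It establishes concavity of the Hamiltonian, estimates moments at stopping times, and then applies one verification theorem for $\gamma<1$ and another, from \citet{oksendal}, for $\gamma>1$.
The case $\gamma>1$ is delicate because the candidate value function is unbounded below.
Along some admissible strategies its discounted expectation tends to $-\infty$.
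In diffusion models, \citet{davis} and \citet{herdegen} overcome this by solving perturbed problems and passing to a limit.
\citet{biffis} instead prove from the dynamic programming principle that the value function solves the HJB equation.

We avoid the difficulty by never evaluating the candidate value function along a competing strategy.
We multiply the competitor's wealth by the discounted marginal utility of the \emph{candidate} strategy.
The product is non-negative for every $\gamma$ and linear in the competitor's wealth, so only the product rule is needed.
In its drift, the coefficients of the controls are exactly the expressions in the first-order conditions.
The coefficient of wealth need not be calculated, since testing on the candidate itself shows that it is zero.

The use of marginal utility as a state-price density is the classical martingale method of \citet{kls} and \citet{cox}.
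See \citet{cvitanic} for constraints, \citet{michelbrink} for jump-diffusions and \citet{mostovyi} for several consumption goods.
Closest to our argument is the ``verification via deflator'' of \citet[Section 5]{nutzA}, which \citet{nutzB} applies to constant portfolios in exponential L\'evy models with one good and a finite horizon.
Charging a durable good at its user cost is also an old idea \citep{jorgenson}.
We claim no novelty for these ideas, and we use no theorem from these papers.
The contributions of this paper are the following.
\begin{enumerate}
\item We prove Theorems 3.2 and 3.3 of APSSS by a single self-contained argument, given in Appendix A. It involves no dynamic programming, maximisation of the Hamiltonian, perturbation, dual optimisation problem or uniform integrability estimate.
\item We remove both transversality assumptions. The algebraic system implies $\rho>T_1$, and $\rho>T_1^\dagger/2$ is unnecessary.
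\end{enumerate}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:solution} states the results.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.
Appendix A contains the proofs, and Appendix B matches our notation and hypotheses with those of APSSS.

\section{The model}\label{sec:model}

Let $W=(W_1,W_2)$ be a standard Brownian motion and let $N_1,N_2$ be Poisson processes with intensities $\lambda_1,\lambda_2$.
These processes are independent, and we work in their augmented natural filtration.
Write $\tilde N_i(t)=N_i(t)-\lambda_it$.
There is a risk-free asset with interest rate $r$.
The price $S$ of the risky asset and the unit price $P$ of the durable good satisfy
\begin{equation}\label{prices}
\frac{\dd S(t)}{S(t-)}=\mu_S\,\dd t+\sS\cdot\dd W(t)-\eta\,\dd\tilde N_1(t),
\qquad
\frac{\dd P(t)}{P(t)}=\mu_P\,\dd t+\sP\cdot\dd W(t),
\end{equation}
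where $\sS=(\sigma_S,0)$, $\sP=(\sigma_1,\sigma_2)$, $\eta>0$ and $P(0)=p>0$.
The durable good depreciates at rate $\delta$ between jumps of $N_2$, and each jump destroys a fraction $\ell\in(0,1)$ of it.
An indemnity $q$, payable at such a jump, costs a premium at rate $\varphi\lambda_2q$, where $\varphi\ge1$.

A strategy $\Pi=(c,\pi,K,q)$ specifies the perishable consumption rate $c>0$, the amount $\pi$ in the risky asset, the number $K>0$ of units of the durable good, and the coverage $q\ge0$.
The remaining wealth earns the risk-free rate, and trading is free of costs.
Put
\[
h=KP,\qquad m_S=\mu_S+\eta\lambda_1-r,\qquad m_P=\mu_P-r-\delta .
\]
Starting from $X(0)=x>0$, wealth evolves as
\begin{equation}\label{wealth}
\begin{aligned}
\dd X={}&(rX+m_S\pi+m_Ph-\varphi\lambda_2q-c)\,\dd t+(\pi\sS+h\sP)\cdot\dd W\\
&-\eta\pi\,\dd N_1+(q-\ell h)\,\dd N_2 .
\end{aligned}
\end{equation}
Positions are chosen before a jump is observed, so we take the controls to be predictable.
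Thus our $\pi(t)$ and $K(t)$ are the positions $\pi_1(t-)$ and $K(t-)$ in the jump terms of APSSS.
For \eqref{wealth} to be defined, we require $\int_0^t(c+q+\pi^2+h^2)\,\dd s<\infty$ almost surely for each $t$.
A strategy is \emph{admissible} if, in addition,
\begin{equation}\label{solvency}
X(t)>0,\qquad X(t-)-\eta\pi(t)>0,\qquad X(t-)+q(t)-\ell h(t)>0
\end{equation}
for all $t$, almost surely.

Fix $\rho>0$, $\beta\in(0,1)$ and $\gamma>0$ with $\gamma\ne1$, and put $B=1-\gamma$ and $A=-(1-\beta)B$.
The utility function, the objective and the value function are
\[
u(c,k)=\frac{(c^\beta k^{1-\beta})^B}{B},\qquad
J(\Pi)=\E\int_0^\infty e^{-\rho t}u(c(t),K(t))\,\dd t,\qquad
V(x,p)=\sup_{\Pi}J(\Pi),
\]
where the supremum is over admissible strategies.
Since $u$ has constant sign, $J(\Pi)$ is well defined, although it may be infinite.

\section{Solution and verification theorem}\label{sec:solution}

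\subsection{The semi-explicit candidate}

Consider constants $\alpha_c,\alpha_\pi,\alpha_k,\alpha_q$ such that
\begin{equation}\label{feasible}
\alpha_c>0,\quad \alpha_k>0,\quad \alpha_q\ge0,\quad
\xi_1:=1-\eta\alpha_\pi>0,\quad \xi_2:=1-\ell\alpha_k+\alpha_q>0 .
\end{equation}
The constant-fraction strategy $\hat\Pi$, with wealth $\hat X$, is
\begin{equation}\label{candidate}
\bigl(\hat c,\hat\pi,\hat KP,\hat q\bigr)(t)=(\alpha_c,\alpha_\pi,\alpha_k,\alpha_q)\,\hat X(t-).
\end{equation}
With $m=r+m_S\alpha_\pi+m_P\alpha_k-\varphi\lambda_2\alpha_q-\alpha_c$ and $v=\alpha_\pi\sS+\alpha_k\sP$, equation \eqref{wealth} has the solution
\begin{equation}\label{Xhat}
\hat X(t)=x\exp\bigl((m-\tfrac12|v|^2)t+v\cdot W(t)\bigr)\,\xi_1^{N_1(t)}\xi_2^{N_2(t)} .
\end{equation}
The Gaussian and Poisson moment generating functions give $\E[P(t)^A\hat X(t)^B]=p^Ax^Be^{T_1t}$, where
\begin{equation}\label{T1}
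T_1=A(\mu_P-\tfrac12|\sP|^2)+B(m-\tfrac12|v|^2)+\tfrac12|A\sP+Bv|^2+\sum_{i=1}^2\lambda_i(\xi_i^B-1).
\end{equation}
Define
\[
\theta=\frac{\alpha_c}{\beta},\qquad \kappa=\frac{(1-\beta)\theta}{\alpha_k},\qquad z=\gamma v-A\sP ,
\]
and note that $\alpha_c+\kappa\alpha_k=\theta$.
APSSS determine the four fractions and a constant $\alpha_v$ by the system
\begin{subequations}\label{system}
\begin{align}
\alpha_v\theta&=(\alpha_c^\beta\alpha_k^{1-\beta})^B,\label{Sc}\\
m_S&=z\cdot\sS+\eta\lambda_1\xi_1^{-\gamma},\label{Spi}\\
m_P+\kappa&=z\cdot\sP+\ell\lambda_2\xi_2^{-\gamma},\label{Sk}\\
\alpha_q&=\max(\ell\alpha_k-1+\varphi^{-1/\gamma},0),\label{Sq}\\
\alpha_v(\rho-T_1)&=(\alpha_c^\beta\alpha_k^{1-\beta})^B.\label{SH}
\end{align}
\end{subequations}
The first four equations are their first-order conditions, and the fifth is their HJB equation evaluated at the candidate; see Appendix B.

Two consequences are immediate.
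First, \eqref{Sc} gives $\alpha_v>0$, and comparison with \eqref{SH} gives
\begin{equation}\label{gap}
\rho-T_1=\theta>0 .
\end{equation}
Second, \eqref{Sq} says that $\xi_2\ge\varphi^{-1/\gamma}$, with equality if $\alpha_q>0$. Hence
\begin{equation}\label{slack}
\chi:=\lambda_2(\varphi-\xi_2^{-\gamma})\ge0,\qquad \chi\alpha_q=0 .
\end{equation}

\subsection{Verification theorem}

Assume \eqref{feasible} and \eqref{system}, and set
\begin{equation}\label{Y}
Y(t)=\alpha_ve^{-\rho t}P(t)^A\hat X(t)^{-\gamma},\qquad y=Y(0)x=\alpha_vp^Ax^B .
\end{equation}
The first lemma evaluates the candidate.

\begin{lem}\label{lem:candidate}
The strategy $\hat\Pi$ is admissible, the process $e^{\theta t}Y(t)\hat X(t)$ is a martingale, and
\[
\E\int_0^\infty\theta\,Y\hat X\,\dd t=y,\qquad J(\hat\Pi)=\frac yB .
\]
\end{lem}

The second lemma is a budget inequality in which $Y$ is the state-price density and $\kappa P$ is the user cost of one unit of the durable good.

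\begin{lem}\label{lem:budget}
Every admissible strategy satisfies
\[
\E\int_0^\infty Y\,(c+\kappa PK)\,\dd t\le y .
\]
\end{lem}

At these prices, $\hat\Pi$ spends the whole budget and its discounted marginal utilities equal the prices.
Concavity of $u$ then gives the main result.

\begin{thm}\label{thm:main}
Let $\gamma>0$ with $\gamma\ne1$, and suppose that $(\alpha_v,\alpha_c,\alpha_\pi,\alpha_k,\alpha_q)$ satisfies \eqref{feasible} and \eqref{system}.
Then, for all $x,p>0$, the strategy $\hat\Pi$ in \eqref{candidate} is admissible and optimal, and
\[
V(x,p)=\frac{\alpha_v}{1-\gamma}\,p^{-(1-\beta)(1-\gamma)}x^{1-\gamma}.
\]
\end{thm}

APSSS state their theorems with the discount factor $e^{-\rho(s+t)}$, where $s\ge0$.
This multiplies every $J(\Pi)$ by $e^{-\rho s}$, so Theorem~\ref{thm:main} contains both their Theorem 3.2 ($\gamma<1$) and their Theorem 3.3 ($\gamma>1$).
Their Theorem 3.1, a general HJB criterion used as a tool for $\gamma<1$, is not needed.

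\section{Numerical example}\label{sec:example}

The parameters in Table~\ref{tab} are chosen so that the system \eqref{system} can be checked exactly by hand.

\begin{table}[htbp]
\centering
\caption{Parameters of the example}\label{tab}
\begin{tabular}{ll}
\toprule
Preferences and interest rate & $\gamma=2,\ \beta=0.5,\ \rho=0.01,\ r=0.01$\\
Risky asset & $\mu_S=0.124,\ \sigma_S=0.3,\ \lambda_1=0.04,\ \eta=0.4$\\
Durable good & $\mu_P=0.1195,\ \sigma_1=0.1,\ \sigma_2=0.2,\ \delta=0.052$\\
Damage and insurance & $\lambda_2=0.016,\ \ell=0.5,\ \varphi=1.5625$\\
\bottomrule
\end{tabular}
\end{table}

Take $(\alpha_v,\alpha_c,\alpha_\pi,\alpha_k,\alpha_q)=(2000,\,0.005,\,0.5,\,0.5,\,0.05)$. Then
\begin{gather*}
\xi_1=\xi_2=0.8,\qquad \theta=\kappa=0.01,\qquad v=(0.2,0.1),\qquad z=(0.35,0.1),\\
m_S=0.13,\qquad m_P=0.0575,\qquad m=0.0975,\qquad T_1=0,
\end{gather*}
and \eqref{feasible} and \eqref{system} hold.
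By Theorem~\ref{thm:main}, these fractions are optimal and $V(x,p)=-2000\sqrt p/x$.
However, formula \eqref{Tdagger} in Appendix B gives $T_1^\dagger/2=0.013>\rho$, so Theorem 3.3 of APSSS does not apply.

\section{Conclusion}\label{sec:conclusion}

For $\gamma\ne1$ and in the absence of transaction costs, a feasible solution of the algebraic system of APSSS is always optimal.
The first-order conditions supply a state-price density and a user cost for the durable good, and optimality follows from the resulting budget inequality.
Like the original theorems, ours takes a solution of the system as given and does not determine the parameters for which one exists.

\appendix

\section{Proofs of Lemmas \ref{lem:candidate}--\ref{lem:budget} and Theorem \ref{thm:main}}

Identities involving the controls are understood $\dd t\otimes\dd\mathbb P$-almost everywhere, so that $\hat X(t-)$ may be replaced by $\hat X(t)$ in \eqref{candidate}.

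\begin{proof}[\textbf{Proof of Lemma \ref{lem:candidate}}]
By \eqref{Xhat}, the paths of $\hat X$ are locally bounded and locally bounded away from zero.
The three quantities in \eqref{solvency} are $\hat X(t)$, $\xi_1\hat X(t-)$ and $\xi_2\hat X(t-)$, so $\hat\Pi$ is admissible.

The process $Y\hat X=\alpha_ve^{-\rho t}P^A\hat X^B$ is the exponential of a process with independent increments.
By \eqref{T1} and \eqref{gap}, its mean is $ye^{-\theta t}$.
Hence $e^{\theta t}Y\hat X$ is a martingale and $\E\int_0^\infty\theta Y\hat X\,\dd t=y$.
Finally, \eqref{Sc} gives
\begin{equation}\label{uhat}
e^{-\rho t}u(\hat c,\hat K)=\frac{\theta}{B}\,Y\hat X ,
\end{equation}
and therefore $J(\hat\Pi)=y/B$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:budget}}]
By \eqref{Xhat} and \eqref{Y}, the process $Y$ is a geometric Brownian motion with volatility $-z$, multiplied by $\xi_i^{-\gamma}$ at each jump of $N_i$.
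Thus, for some constant $a$,
\[
\dd Y=Y_-\Bigl(a\,\dd t-z\cdot\dd W+\sum_{i=1}^2(\xi_i^{-\gamma}-1)\,\dd\tilde N_i\Bigr).
\]
Take an admissible strategy with wealth $X$, and write $j_1=-\eta\pi$ and $j_2=q-\ell h$ for the jump sizes in \eqref{wealth}.
Since $N_1$ and $N_2$ have no common jumps, the product rule gives
\begin{align*}
\dd(YX)=Y\Bigl[&(a+r)X-c+\bigl(m_S-z\cdot\sS-\eta\lambda_1\xi_1^{-\gamma}\bigr)\pi\\
&+\bigl(m_P-z\cdot\sP-\ell\lambda_2\xi_2^{-\gamma}\bigr)h-\lambda_2\bigl(\varphi-\xi_2^{-\gamma}\bigr)q\Bigr]\dd t+\dd M,
\end{align*}
where $M(0)=0$ and
\[
\dd M=Y(\pi\sS+h\sP-Xz)\cdot\dd W+Y_-\sum_{i=1}^2\bigl((\xi_i^{-\gamma}-1)X_-+\xi_i^{-\gamma}j_i\bigr)\dd\tilde N_i .
\]
The process $M$ is a local martingale, because the controls are predictable and satisfy the integrability condition of Section~\ref{sec:model}, while $X$ and $Y$ have locally bounded paths.
By \eqref{Spi}, \eqref{Sk} and \eqref{slack}, the coefficients of $\pi$, $h$ and $q$ in the square bracket are $0$, $-\kappa$ and $-\chi$. Hence
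\begin{equation}\label{key}
\dd(YX)=Y\bigl[(a+r)X-(c+\kappa h+\chi q)\bigr]\dd t+\dd M .
\end{equation}

To find $a$, apply \eqref{key} to $\hat\Pi$.
For this strategy $c+\kappa h+\chi q=\theta\hat X$, so $e^{\theta t}Y\hat X$ has drift $(a+r)e^{\theta t}Y\hat X$.
By Lemma~\ref{lem:candidate} this process is a positive martingale, so its drift vanishes and $a+r=0$.

For every admissible strategy, \eqref{key} now reads
\[
Y(t)X(t)+\int_0^tY(c+\kappa h+\chi q)\,\dd s=y+M(t).
\]
Each term on the left is non-negative.
Thus $y+M$ is a non-negative local martingale, and $\E[y+M(t)]\le y$ by Fatou's lemma.
Discard $Y(t)X(t)$ and $\chi q$, and let $t\to\infty$ by monotone convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The function $u$ is concave, being an increasing concave function of the concave function $c^\beta k^{1-\beta}$.
Its partial derivatives are $u_c=\beta Bu/c$ and $u_k=(1-\beta)Bu/k$.
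Hence \eqref{uhat} gives
\[
e^{-\rho t}u_c(\hat c,\hat K)=Y,\qquad e^{-\rho t}u_k(\hat c,\hat K)=\kappa PY .
\]
Let $\Pi$ be admissible.
Since $\hat c+\kappa P\hat K=\theta\hat X$, the tangent-plane inequality at $(\hat c,\hat K)$ is
\[
e^{-\rho t}u(c,K)\le e^{-\rho t}u(\hat c,\hat K)+Y(c+\kappa PK)-\theta Y\hat X .
\]
By Lemmas~\ref{lem:candidate} and~\ref{lem:budget}, all three terms on the right are $\dd t\otimes\dd\mathbb P$-integrable, and integration yields
\[
J(\Pi)\le J(\hat\Pi)+y-y=J(\hat\Pi)=\frac{\alpha_v}{B}\,p^Ax^B .\qedhere
\]
\end{proof}

\section{The original equations and transversality conditions}

This appendix only translates notation.
The constraints \eqref{feasible} are (3.4) of APSSS, and expanding the square in \eqref{T1} gives their constant $T_1$.

\medskip\noindent\textbf{First-order conditions.}
Equations \eqref{Sc} and \eqref{Sq} are the first and fourth lines of their systems (3.5), for $\sigma_1\ne0$, and (3.6), for $\sigma_1=0$.
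Equations \eqref{Spi} and \eqref{Sk} are the second and third lines of both systems, because
\begin{align*}
z\cdot\sS&=\gamma\alpha_\pi\sigma_S^2+\bigl(\gamma\alpha_k+(1-\beta)(1-\gamma)\bigr)\sigma_S\sigma_1,\\
z\cdot\sP&=\gamma\alpha_\pi\sigma_S\sigma_1+\bigl(\gamma\alpha_k+(1-\beta)(1-\gamma)\bigr)|\sP|^2 .
\end{align*}

\medskip\noindent\textbf{The HJB equation.}
APSSS fix the remaining unknown by substituting the first-order conditions into their equation (3.3), that is, by requiring their function $H$ to vanish at the candidate.
This requirement belongs to their definition of the candidate and is not repeated in their theorem statements.
It cannot be omitted, since the first-order conditions do not involve $\rho$.
With $b=\beta B=A+B$ and $w=v-\sP$, their function $H$ is given by
\begin{align*}
BH=(\alpha_c^\beta\alpha_k^{1-\beta})^B+\alpha_v\Bigl[&-\rho+b\mu_P+B(m-\mu_P)+\sum_{i=1}^2\lambda_i(\xi_i^B-1)\\
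&+\tfrac12b(b-1)|\sP|^2+B(b-1)\,\sP\cdot w+\tfrac12B(B-1)|w|^2\Bigr].
\end{align*}
The three terms in the second line sum to $\tfrac12|A\sP+Bv|^2-\tfrac12A|\sP|^2-\tfrac12B|v|^2$.
The square bracket therefore equals $T_1-\rho$, and $H=0$ is exactly \eqref{SH}.

\medskip\noindent\textbf{Transversality.}
The condition $\rho>T_1$ holds automatically by \eqref{gap}.
The constant $T_1^\dagger$ of APSSS is \eqref{T1} with $(A,B)$ replaced by $(2A,2B)$, so that
\begin{equation}\label{Tdagger}
T_1^\dagger=2T_1+|A\sP+Bv|^2+\sum_{i=1}^2\lambda_i(\xi_i^B-1)^2 .
\end{equation}
It plays no part in Appendix A.
In Section~\ref{sec:example} we have $T_1^\dagger=0+0.0225+0.0035=0.026$, which exceeds $2\rho=0.02$.

\end{document}
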